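# A short proof of the robustness of divergence-based model selection criteria, with a correction for C divergence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A robust model selection criterion should respond boundedly to contamination of the population. Kurata (2022) stated conditions under which the first- and second-order terms of this response are finite for criteria based on BHHJ, JHHB, and C divergence. We treat all of these families by one short expansion. The mixed derivative of the objective in the contamination rate and the parameter is a fixed matrix times the influence function, so it never has to be computed. We assume a smooth and nondegenerate population objective, bounded model densities, the usual interchange of limits and integrals, and a bounded influence function. The second-order statement about individual groups also uses finite second-order influence. For BHHJ and JHHB divergence, nothing more is needed. For C divergence, the second-order term is finite exactly when one explicit integral converges. We show by a counterexample that the published conditions do not imply this convergence. They do imply it when the ratio of the true density to the fitted density is bounded.

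**KEYWORDS**
Model selection; BHHJ divergence; JHHB divergence; C divergence; influence function

## 1. Introduction

Many model selection criteria consist of an estimated divergence between the data and a model, plus a penalty. For AIC (Akaike 1974) and BIC (Schwarz 1978), the first part is the negative log-likelihood, which a single outlier can make arbitrarily large. BHHJ divergence (Basu et al. 1998) gives little weight to improbable observations, and criteria based on it were developed by Mattheou, Lee, and Karagrigoriou (2009) and Kurata and Hamada (2018, 2020). It belongs to two wider families. One is JHHB divergence (Jones et al. 2001), which also contains gamma divergence (Fujisawa and Eguchi 2008). The other is C divergence (Vonta, Mattheou, and Karagrigoriou 2012; Maji et al. 2019).

Kurata (2022) compared these families by contaminating the population at rate $r$ and expanding $\mathcal M_k(r)$, the contribution of the $k$-th group of observations to the criterion. Theorem 1 of that paper states that $\mathcal M_k'(0)$ is finite. The main result, Theorem 2, states that $\mathcal M_k''(0)$ is finite under further integrability conditions. Theorem 3 concerns groups of size one. The derivatives are evaluated for each divergence, and two of the assumed integrals involve the score function.

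In this paper, we avoid that evaluation. A second-order term has three parts. The part that comes from the parameter alone is a Taylor expansion of the uncontaminated objective. The mixed part can be read off from the influence function, which is bounded by assumption. The remaining part is a derivative in $r$ with the parameter held fixed, and it requires only Taylor's formula in one variable. Thus no divergence is explicitly differentiated in the parameter, no integral of the score is estimated, and one lemma serves all three theorems.

The ingredients are classical. The formula for the influence function is standard (Hampel et al. 1986; Ghosh and Basu 2013; Ghosh 2014). Our expression for the whole criterion is an instance of the second-order expansion of an optimal value (e.g., Bonnans and Shapiro 2000). Goswami and Mondal (2026) used the corresponding first-order cancellation for another information criterion. Quadratic forms in the influence function also describe the second-order influence on Wald-type tests (Ghosh et al. 2016). Our contribution is to use these ideas group by group, for all the families at once.

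Three qualifications should be stated at the outset.

- The second-order assertion for C divergence is false as printed (Proposition 1). We replace it by a necessary and sufficient condition.
- We state the regularity conditions for populations, and make explicit two points that the printed statements do not specify: interchange of limits and integrals, and second-order influence. The latter is necessary for the groupwise conclusion (Corollary 1). For the JHHB family, both can be dropped if the published derivative bounds hold uniformly over samples and the estimator is consistent (Proposition 2).
- The supplement containing the original proofs was not available to us, so our comparison rests on the main text of Kurata (2022). We know of no other proof.

Sections 2 and 3 recall the divergences and the criteria. Section 4 states the robustness results, Section 5 examines their conditions, and Section 6 concludes. All proofs are given in the Appendix.

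## 2. Divergence measures

Let $G$ be a distribution with density $g$, and let $F^\theta$ be a model with density $f=f(\cdot\mid\theta)$, where $\theta\in\Theta\subset\mathbb R^p$. Integrals are taken in the observation $y$, and are sums in the discrete case. Throughout, $\alpha>0$.

### 2.1. BHHJ and JHHB divergence families

Put $\kappa=(\alpha+1)/\alpha$. Let $\psi(x)=x^\varphi/\varphi$ for $\varphi>0$ and $\psi(x)=\log x$ for $\varphi=0$, so that $\psi'(x)=x^{\varphi-1}$ in both cases. JHHB divergence is

$$
\psi\Big(\int f^{\alpha+1}\Big)-\kappa\,\psi\Big(\int f^\alpha g\Big)+\frac1\alpha\,\psi\Big(\int g^{\alpha+1}\Big). \tag{1}
$$

The cases $\varphi=1$ and $\varphi=0$ are BHHJ and gamma divergence, respectively. The last term does not involve the model, and we write $H(G;F^\theta)$ for the first two terms.

### 2.2. C divergence family

Let $N$ be a strictly convex $C^3$ function on $[-1,\infty)$ with $N(0)=N'(0)=0$ and $N''(0)>0$. In particular, $N\ge0$. For this family, $H$ is the divergence itself:

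$$
H(G;F^\theta)=\int N\Big(\frac gf-1\Big)f^{\alpha+1}. \tag{2}
$$

Expressions containing $N$ or its derivatives are set to zero outside the support of the model.

## 3. Model selection criteria based on divergence measures

Suppose that $n$ independent observations form $K$ groups. The $k$-th group has size $n_k$, weight $w_k=n_k/n$, true distribution $G_k$, and model $F_k^\theta$. Given estimates $\hat G_k$, let $\hat\theta$ minimize $\sum_kw_kH(\hat G_k;F_k^\theta)$. The criteria under study have the form

$$
2n\sum_{k=1}^Kw_kH(\hat G_k;F_k^{\hat\theta})+B, \tag{3}
$$

where $B$ is a penalty such as $p\log n$. As in Kurata (2022), robustness refers to the sum in Equation (3).

That paper imposes the following conditions, which we record for comparison.

- **(A1)** The true and model densities have a common support $\mathcal Y$.
- **(A2)** Each $H(\hat G_k;F_k^\theta)$ is $C^6$ in $\theta$.
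- **(A3)** Its derivatives of orders $0$ to $6$ are bounded by $c_2$ on the ball of radius $c_1$ about $\hat\theta$. Outside that ball, the weighted sum exceeds its minimum by at least $c_3$. Here $c_1,c_2,c_3$ are positive constants.
- **(A4)** The model densities are uniformly bounded near the best fitting parameter.
- **(A5)** The Hessian of the weighted sum is nonsingular there.
- **(A6)** The weights converge to limits in $(0,1)$.

## 4. Robustness of model selection

Let $\Upsilon_k$ be an outlier distribution with density $\upsilon_k$, and put $\Delta_k=\upsilon_k-g_k$. Define

$$
h_k(r,\theta)=H\big((1-r)G_k+r\Upsilon_k;\,F_k^\theta\big),
$$

and let $\theta_r$ minimize $\sum_kw_kh_k(r,\cdot)$. The quantities of interest are

$$
\mathcal M_k(r)=h_k(r,\theta_r),\qquad \mathcal I(r)=\sum_kw_k\{\mathcal M_k(r)-\mathcal M_k(0)\}. \tag{4}
$$

All limits in $r$ are taken as $r\downarrow0$. By $\mathcal M_k''(0)$ we mean the Taylor coefficient

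$$
\lim\,2r^{-2}\{\mathcal M_k(r)-\mathcal M_k(0)-r\mathcal M_k'(0)\}.
$$

By l'Hôpital's rule, this agrees with the ordinary second derivative whenever the latter exists, finite or not.

For each family, we define a function $\ell_k(y,\theta)$ and a number $Q_k$. They describe the first and second derivatives in $r$ at a fixed parameter. For JHHB divergence, put $a_k=\int f_k^{\alpha+1}$, $b_k=\int f_k^\alpha g_k$, and $d_k=\int f_k^\alpha\Delta_k$. Then $h_k=\psi(a_k)-\kappa\psi(b_k+rd_k)$, and we set

$$
\ell_k=-\kappa\,b_k^{\varphi-1}f_k^\alpha,\qquad Q_k=-\kappa\,\psi''(b_k)\,d_k^2\,\Big|_{\theta=\theta_0}. \tag{5}
$$

For C divergence, put $\delta_k=g_k/f_k-1$. Then $h_k=\int N(\delta_k+r\Delta_k/f_k)f_k^{\alpha+1}$, and we set

$$
\ell_k=N'(\delta_k)f_k^\alpha,\qquad Q_k=\int N''(\delta_k)f_k^{\alpha-1}\Delta_k^2\,\Big|_{\theta=\theta_0}\in[0,\infty]. \tag{6}
$$

In both cases, let $L_k(\theta)=\int\ell_k(\cdot,\theta)\Delta_k$, and define the remainder $E_k$ by

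$$
\mathcal M_k(r)=h_k(0,\theta_r)+rL_k(\theta_r)+E_k(r). \tag{7}
$$

For C divergence, $E_k(r)=\int e_k(r,\theta_r)$, where

$$
e_k(r,\theta)=\Big\{N\Big(\delta_k+\frac{r\Delta_k}{f_k}\Big)-N(\delta_k)-N'(\delta_k)\frac{r\Delta_k}{f_k}\Big\}f_k^{\alpha+1}\ \ge0 .
$$

### 4.1. Regularity conditions

We write $\nabla$ for differentiation in $\theta$, and put

$$
\xi_k=\nabla h_k(0,\theta_0),\qquad J_k=\nabla^2h_k(0,\theta_0),\qquad J=\sum_kw_kJ_k .
$$

**(R1)** Condition (A1) holds, and $\theta_0$ has an open neighborhood $U\subset\Theta$ on which:

- $f_k\le c$ for a constant $c$, and $f_k$ and $\ell_k$ are differentiable in $\theta$;
- $\ell_kg_k$ is integrable, and $h_k(0,\cdot)$ is $C^2$ with $J$ nonsingular;
- $h_k(r,\cdot)$ is finite and continuous for small $r$.

**(R2)** The influence functions

$$
\mathrm{IF}_k(y)=-w_kJ^{-1}\Big\{\nabla\ell_k(y,\theta_0)-\int\nabla\ell_k(\cdot,\theta_0)\,g_k\Big\} \tag{8}
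$$

exist and are bounded in $y$. Existence includes their defining property

$$
\theta_r=\theta_0+rt+o(r),\qquad t=\sum_kt_k,\qquad t_k=\int\mathrm{IF}_k\,\upsilon_k .
$$

**(R3)** $L_k$ may be differentiated at $\theta_0$ under the integral sign, provided that the integrals involved converge absolutely.

**(R4)** For C divergence, the limit of $r^{-2}\int e_k(r,\theta_r)$ may be taken under the integral sign, provided that the pointwise limit is integrable.

**(R5)** The second-order influence is finite in the directions $\xi_k$. That is, there are real numbers $s_k$ such that

$$
\xi_k^\top(\theta_r-\theta_0)=r\,\xi_k^\top t+\tfrac12r^2s_k+o(r^2).
$$

Condition (R1) is our population counterpart of (A1)–(A5). Equation (8) is the usual influence function, obtained by differentiating $\sum_kw_k\nabla h_k(r,\theta_r)=0$ at $r=0$.

Conditions (R3) and (R4) are the customary interchanges of influence function analysis (e.g., Ghosh 2014). By dominated convergence, (R3) holds if $\nabla\ell_k$ is bounded in $y$ and $\theta\in U$. Likewise, (R4) holds if $\alpha\ge1$, $N''$ is bounded, and $\Delta_k$ is square integrable.

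Condition (R5) holds whenever $\theta_r$ has a finite second derivative at $0$. It holds automatically if $K=1$ or the model contains the true distributions, because then $\xi_k=0$.

Kurata (2022) also assumes that the following integrals are finite for $\theta$ near $\theta_0$, where $u_k=\nabla\log f_k$.

**(B1)** $\int f_k^\alpha\upsilon_k$.

**(B2)** $\int\|u_k\|f_k^\alpha\upsilon_k$.

**(B3)** With $\alpha>1$: $\ \int f_k^{\alpha-1}\upsilon_k^2$, $\ \int f_k^{\alpha-1}g_k\upsilon_k$, and $\int\|u_k\|f_k^{\alpha-1}g_k\upsilon_k$.

Of these five assumptions, we need only the first one in (B3), and only for C divergence. There it is combined with a condition that does not involve the outliers.

**(B4)** At $\theta_0$, the function $N''(\delta_k)$ is bounded and $\int f_k^{\alpha-1}g_k^2<\infty$.

Under (R1), condition (B4) holds for every $N$ if $g_k/f_k(\cdot\mid\theta_0)$ is bounded. In particular, it holds for a correctly specified model.

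### 4.2. Influence of contamination on the criterion

The following expansion has the same form for every divergence.

**Lemma 1.** *Assume (R1)–(R3). Then $L_k$ is finite on $U$ and differentiable at $\theta_0$, and*

$$
\begin{aligned}
\mathcal M_k(r)-\mathcal M_k(0)={}&\xi_k^\top(\theta_r-\theta_0)+rL_k(\theta_0)\\
&+r^2\big(\tfrac12t^\top J_kt-w_k^{-1}t^\top Jt_k\big)+E_k(r)+o(r^2).
\end{aligned}\tag{9}
$$

It remains only to find the size of $E_k$. At first order, it is negligible.

**Theorem 1.** *Assume (R1)–(R3). For JHHB divergence with $\alpha>0$ and $\varphi\ge0$, which includes BHHJ and gamma divergence, and for C divergence with $\alpha>0$, the derivative $\mathcal M_k'(0)$ is finite for every $k$. Its value is $\xi_k^\top t+L_k(\theta_0)$.*

At second order, the remainder contributes $Q_k$. This gives the main result.

**Theorem 2.** *Assume (R1)–(R5). For the divergences of Theorem 1 and every $k$,*

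$$
\mathcal M_k''(0)=Q_k+t^\top J_kt-2w_k^{-1}t^\top Jt_k+s_k. \tag{10}
$$

*For JHHB divergence, this is finite. For C divergence, it is finite if and only if $Q_k<\infty$, which holds under (B3) and (B4).*

The criterion as a whole does not need (R5), whereas the groupwise conclusion cannot do without it.

**Corollary 1.** *Assume (R1)–(R4). If every $Q_k$ is finite, then*

$$
\mathcal I(r)=r\sum_kw_kL_k(\theta_0)+\frac{r^2}{2}\Big(\sum_kw_kQ_k-t^\top Jt\Big)+o(r^2). \tag{11}
$$

*Moreover, all the $\mathcal M_k''(0)$ exist and are finite if and only if every $Q_k$ is finite and (R5) holds.*

Thus, under (R1)–(R4), Theorem 2 covers every case in which the published conclusion is true. For JHHB divergence, we have $|d_k|\le c^\alpha$ and $\|t_k\|\le\sup_y\|\mathrm{IF}_k(y)\|$. Both coefficients in Equation (11) therefore have bounds that do not depend on the outlier distributions.

### 4.3. JHHB divergence in the non-homogeneous setting

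Now let $K=n$ and $n_k=1$. Substituting the point mass at one observation $y$ into $H$ gives

$$
\ell_k(y,\theta)=\psi(a_k)-\kappa\,\psi\big(f_k(y\mid\theta)^\alpha\big).
$$

Following Kurata (2022), we average this over the contaminated distribution, so that $h_k(r,\theta)=\int\ell_k\,(g_k+r\Delta_k)$. All other quantities and conditions, including $\theta_r$, now refer to these $h_k$ and $\ell_k$.

**Theorem 3.** *In the non-homogeneous setting with $\alpha>0$, the following hold.*

*(i) Let $\varphi>0$ and assume (R1)–(R3). Then Equation (11) holds with $Q_k=0$. Both coefficients have bounds that do not depend on the outlier distributions.*

*(ii) Let $\varphi=0$ and assume (R1), apart from its last item. Suppose that some $f_k(\cdot\mid\theta_0)$ has essential infimum zero on $\mathcal Y$. Then there are outlier distributions for which $\mathcal I(r)/r\to+\infty$ along any path $\theta_r\to\theta_0$.*

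Part (ii) applies, for example, to the correctly specified logistic location model. There the score and the influence function are bounded, and (B1) and (B2) hold for all outlier distributions.

## 5. Role of the conditions

The two results of this section relate our conditions to the published ones. Neither is used in the proofs of Theorems 1–3.

### 5.1. C divergence: A counterexample

Condition (B3) does not control the factor $N''(\delta_k)$ in Equation (6). For this reason, (B4) cannot simply be omitted.

**Proposition 1.** *There exist a discrete model, true and outlier distributions, and a C divergence with $\alpha=2$ such that (A1)–(A6), (B1)–(B3), and (R1)–(R5) hold, the first- and second-order influence functions are bounded, and $\mathcal M_k''(0)=+\infty$.*

### 5.2. JHHB divergence: Uniform derivative bounds

Condition (A3) can be read with constants that depend on neither the sample nor its size. For the JHHB family, this reading makes (R3) and (R5) unnecessary as assumptions.

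**Proposition 2.** *Consider JHHB divergence with $\alpha>0$ and $\varphi\ge0$ in the setting of Subsection 4.2, with empirical distributions $\hat G_k$. Assume (R1), (A2), and (A3) with uniform constants. Suppose that $f_k$ is $C^3$ in $\theta$ and that $\theta_r\to\theta_0$. Suppose also that, for data contaminated at each small rate $r\ge0$, we have $\hat\theta\to\theta_r$ almost surely as $n\to\infty$ with the weights fixed. Then $\theta_r$ and every $\mathcal M_k$ are $C^2$ for small $r\ge0$.*

## 6. Conclusion

We obtained the first- and second-order robustness results, under the conditions of Subsection 4.1, from the single expansion (9). The argument shows that (i) a bounded influence function already controls the interaction between contamination and estimation; (ii) the second-order difference between JHHB and C divergence lies entirely in $Q_k$, which is computed at a fixed parameter; and (iii) for C divergence, a sufficient condition must take the curvature of $N$ into account.

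## Appendix: Proofs

### A.1. Proofs of the main results

**Proof of Lemma 1.** We first check that $L_k$ is finite on $U$. For JHHB divergence, $\ell_k$ is bounded in $y$. For C divergence, convexity and $N\ge0$ give, for small $r>0$,

$$
N'(-1)\,c^\alpha\upsilon_k\ \le\ \ell_k\upsilon_k\ \le\ \ell_kg_k+r^{-1}N(\delta_k+r\Delta_k/f_k)f_k^{\alpha+1}.
$$

Both bounds are integrable by (R1).

By (R2), $\nabla\ell_k(\cdot,\theta_0)$ is bounded. Hence (R3) applies, and Equation (8) yields

$$
\nabla L_k(\theta_0)=\int\nabla\ell_k(\cdot,\theta_0)\,\Delta_k=-w_k^{-1}Jt_k .
$$

Since $\theta_r-\theta_0=rt+o(r)$, Taylor's formula gives

$$
\begin{aligned}
h_k(0,\theta_r)&=\mathcal M_k(0)+\xi_k^\top(\theta_r-\theta_0)+\tfrac12r^2t^\top J_kt+o(r^2),\\
L_k(\theta_r)&=L_k(\theta_0)-r\,w_k^{-1}t^\top Jt_k+o(r).
\end{aligned}
$$

Substitution into Equation (7) proves the lemma. ∎

**Proof of Theorem 1.** By Lemma 1, it suffices to show that $E_k(r)=o(r)$.

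For JHHB divergence, Taylor's formula for $\psi$ gives

$$
E_k(r)=-\tfrac12\kappa r^2\,\psi''(b_k+\eta rd_k)\,d_k^2\,\Big|_{\theta=\theta_r}
$$

for some $\eta\in(0,1)$. The functions $b_k$ and $d_k$ are continuous by bounded convergence, and $b_k(\theta_0)>0$. Thus $Q_k$ is finite and

$$
r^{-2}E_k(r)\to\tfrac12Q_k. \tag{12}
$$

For C divergence, $e_k(r,\theta)$ is convex in $r$ and vanishes together with its derivative at $r=0$. Hence $e_k(r,\theta)/r$ decreases to zero as $r\downarrow0$. For small fixed $\rho>0$ and $r\le\rho$, it follows that

$$
0\le\frac{E_k(r)}r\le\frac1\rho\int e_k(\rho,\theta_r)\ \longrightarrow\ \frac1\rho\int e_k(\rho,\theta_0).
$$

The convergence holds because $\int e_k(\rho,\cdot)=h_k(\rho,\cdot)-h_k(0,\cdot)-\rho L_k$ is continuous at $\theta_0$. The limit tends to zero as $\rho\downarrow0$, by dominated convergence. ∎

**Proof of Theorem 2.** Equation (12) also holds for C divergence. Indeed, Taylor's formula for $N$ gives, at each $y\in\mathcal Y$,

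$$
0\le r^{-2}e_k(r,\theta_r)\ \longrightarrow\ \tfrac12N''(\delta_k)f_k^{\alpha-1}\Delta_k^2\,\Big|_{\theta=\theta_0}.
$$

We apply (R4) if $Q_k<\infty$, and Fatou's lemma if $Q_k=\infty$.

Inserting Equation (12) and (R5) into Equation (9) proves Equation (10), in which every term other than $Q_k$ is finite. For JHHB divergence, $Q_k$ was shown above to be finite. For C divergence, (B3) and (B4) give, at $\theta_0$,

$$
Q_k\le\sup_yN''(\delta_k)\int f_k^{\alpha-1}(\upsilon_k^2+g_k^2)<\infty. \qquad ∎
$$

**Proof of Corollary 1.** Multiply Equation (9) by $w_k$ and sum over $k$. Since $\theta_0$ is an interior minimizer, $\sum_kw_k\xi_k=0$. Also $\sum_kt_k=t$. Therefore

$$
\mathcal I(r)=r\sum_kw_kL_k(\theta_0)-\tfrac12r^2t^\top Jt+\sum_kw_kE_k(r)+o(r^2). \tag{13}
$$

Equation (12), whose proof did not use (R5), now gives Equation (11).

Suppose that all the $\mathcal M_k''(0)$ are finite. By Equations (12) and (13), $\sum_kw_kQ_k$ is finite. No $Q_k$ equals $-\infty$, so each is finite. Solving Equation (9) for $\xi_k^\top(\theta_r-\theta_0)$ then gives (R5). The converse is Theorem 2. ∎

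**Proof of Theorem 3.** (i) Here $0\le\psi(f_k^\alpha)\le c^{\alpha\varphi}/\varphi$. Since $\int\Delta_k=0$, we have $|L_k|\le\kappa c^{\alpha\varphi}/\varphi$ on $U$. As $h_k$ is affine in $r$, Equation (7) holds with $E_k=0$. The rest of the proof of Lemma 1 and the derivation of Equation (13) apply unchanged. Finally, (R2) bounds $t$ independently of the outlier distributions.

(ii) For $j\ge1$, the set $S_j=\{y\in\mathcal Y:f_k(y\mid\theta_0)<\exp(-2^j)\}$ has positive $G_k$-probability. Put $\Upsilon_k=\sum_j2^{-j}G_k(\cdot\mid S_j)$, and $\Upsilon_i=G_i$ for $i\ne k$. Then

$$
\int\{-\log f_k(\cdot\mid\theta_0)\}\,\upsilon_k\ \ge\ \sum_j2^{-j}2^j=\infty .
$$

The function $\ell_k=\log a_k-(\alpha+1)\log f_k$ is continuous in $\theta$ and uniformly bounded below near $\theta_0$. Fatou's lemma therefore gives $\int\ell_k(\cdot,\theta_r)\upsilon_k\to\infty$. Since $\theta_0$ minimizes $\sum_iw_ih_i(0,\cdot)$,

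$$
\frac{\mathcal I(r)}r\ \ge\ w_k\Big\{\int\ell_k(\cdot,\theta_r)\,\upsilon_k-h_k(0,\theta_r)\Big\}\ \longrightarrow\ +\infty. \qquad ∎
$$

### A.2. Proofs for Section 5

**Proof of Proposition 1.** Take two groups of equal size with the same model and distributions, and drop the index $k$. Let $\mathcal Y=\{-1,0,1,2,\dots\}$ and $\Theta=[-1/8,1/8]$, and use the following probabilities.

| | $y=-1$ | $y=0$ | $y=j\ge1$ |
|---|---|---|---|
| $f(y\mid\theta)$ | $3/8-\theta$ | $3/8+\theta$ | $\frac34\,4^{-j}$ |
| $g(y)$ | $3/8$ | $3/8$ | $\frac14\,2^{-j}$ |
| $\upsilon(y)$ | $0$ | $0$ | $2^{-j}$ |

Then $\delta(j)=2^j/3-1$, which exceeds $7$ for $j\ge5$. Let $\chi\ge0$ be a sum of smooth bumps with disjoint supports in $(7,\infty)$, one for each $j\ge5$. Choose the $j$-th bump to have value $16^j$ at $\delta(j)$ and integral at most $2^{-j}$. Define $N$ by $N''=2+\chi$ and $N(0)=N'(0)=0$. This function satisfies the requirements of Subsection 2.2. It equals $z^2$ on $[-1,7]$ and is at most $2z^2$ everywhere.

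Replace $g$ in Equation (2) by any probability function $q$ on $\mathcal Y$, empirical or not. The cells $j\ge1$ contribute at most $2\sum_jf(j)\{q(j)-f(j)\}^2\le1/2$. This contribution is constant in $\theta$, but it depends on the model and so belongs to the criterion.

For $|\theta|\le1/4$, the other two cells have $q/f-1\le7$, and they contribute $P(\theta)=\sum_{y\le0}f(q-f)^2$. With $\sigma=q(-1)+q(0)$, this is a quadratic polynomial satisfying

$$
P'(0)=\{q(0)-q(-1)\}(\sigma-3/2),\qquad P''=9/2-4\sigma\in[1/2,\,9/2].
$$

Consequently (A1)–(A6) hold for all samples, with $c_1=1/8$ and $c_3=1/256$. For $q$ near $g$, the minimizer is $-P'(0)/P''$. This is a smooth function of $(q(-1),q(0))$ with bounded derivatives, so the first- and second-order influence functions are bounded.

The probabilities and the score are bounded, so (B1)–(B3) hold for every outlier distribution. Since $|N'(z)|\le3|z|$, the function $\ell$ is bounded. Only two cells depend on $\theta$, and hence (R1)–(R3) hold. By symmetry, $\theta_r=0$, which gives (R5). However,

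$$
Q\ \ge\ \sum_{j\ge5}16^j\cdot\tfrac34\,4^{-j}\cdot\big(\tfrac34\,2^{-j}\big)^2=\sum_{j\ge5}\frac{27}{64}=\infty .
$$

Thus (R4) is vacuous, and Theorem 2 gives $\mathcal M''(0)=+\infty$. Termwise differentiation of $\mathcal M(r)=h(r,0)$ gives the same value. ∎

**Proof of Proposition 2.** Fix a small $\rho>0$ with $\|\theta_\rho-\theta_0\|<c_1/2$, and an open ball $V\subset U$ about $\theta_0$ of radius at most $c_1/2$. Draw data contaminated at rate $r\in\{0,\rho\}$. Almost surely, $V$ eventually lies in the ball of (A3).

By the strong law of large numbers, $H(\hat G_k;F_k^\theta)\to h_k(r,\theta)$ almost surely on a countable dense subset of $V$. By (A3) and the Arzelà–Ascoli theorem, a subsequence converges in $C^3(V)$. Since $h_k(r,\cdot)$ is continuous, it equals this limit and is $C^3$.

For one sufficiently large uncontaminated sample, with $k$-th group $Y_1,\dots,Y_{n_k}$, the identity

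$$
\psi(a_k)=H(\hat G_k;F_k^\theta)+\kappa\,\psi\Big(n_k^{-1}\sum_if_k(Y_i\mid\theta)^\alpha\Big)
$$

shows that $\psi(a_k)$ is $C^3$ on $V$. As $\psi$ has a smooth inverse, $b_k+rd_k$ is $C^3$ for both values of $r$. Hence $b_k$ and $d_k$ are $C^3$, and $h_k$ is jointly $C^3$ near $(0,\theta_0)$.

For small $r$, the point $\theta_r$ is near $\theta_0$ and solves $\sum_kw_k\nabla h_k(r,\theta)=0$. Since $J$ is nonsingular, the implicit function theorem shows that $\theta_r$ is $C^2$. The same is then true of $\mathcal M_k(r)=h_k(r,\theta_r)$. ∎
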